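# Limits of Posterior Simulation for Mixtures of a Variable Number of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the posterior in the mixture of experts model of Norets (2021) can be simulated in polynomial time. If the planted clique conjecture holds, then no polynomial time algorithm approximates even the posterior of the number of experts uniformly over a certain family of data generating processes. These processes are smooth and correctly specified, they need only one covariate, and they have $O(k)$ experts, where $k$ is a small power of the sample size $n$. On this family, up to arbitrarily small changes in the exponents, the posterior has squared Hellinger error at most $k^{5/3}/n$, while the conjecture implies that no polynomial time estimator improves on $k^2/n$. A second result needs no conjecture. For suitable members of the family, every reversible jump algorithm that moves between adjacent models and starts from the posterior of a small model needs $\exp(n^c)$ iterations to converge, whatever its proposals. Along a subsequence of sample sizes, this bound also holds for a residual set of fixed smooth processes.

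Keywords: Bayes, mixture of experts, variable dimension model, reversible jump, mixing time, planted clique, conditional density.

## 1 Introduction

Mixtures of experts describe a conditional distribution by several normal regressions whose probabilities depend on covariates (Jacobs et al. (1991), Geweke & Keane (2007)). With a prior on the number of experts, they become nonparametric models with adaptive, nearly optimal posterior contraction rates (Norets & Pati (2017)). Using these models requires a posterior simulator. Norets (2021) constructs one by reversible jump Markov chain Monte Carlo (RJMCMC, Green (1995)). It adds or deletes one expert at a time. A new expert is proposed from an approximation to its conditional posterior, which that paper shows to be the optimal proposal in a restricted class.

That optimality result compares samplers with each other. It does not say whether any of them converges in a number of iterations polynomial in the sample size. Nor does it say whether better approximations, larger moves, or a different kind of algorithm would do so. The present paper answers these questions for the likelihood and the prior of Norets (2021), with arbitrary fixed hyperparameters.

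The main result is that, under the planted clique conjecture, no polynomial time simulator is accurate on all correctly specified smooth problems. The observations in the hard problems are independent draws from a finite mixture of experts. One covariate suffices. The true conditional density converges, with any prescribed number of derivatives, to a baseline that can be a single normal regression. Nevertheless, an algorithm cannot tell whether the posterior puts the number of experts below $\log^2 n$ or above a power of $n$. Computing the marginal likelihood is also hard, and so is matching the accuracy of the posterior by any other estimator.

For RJMCMC, the conjecture can be dropped. On some of the same problems, the posterior of the number of experts has an exponentially deep valley between small and large models. A sampler with short jumps that starts from the posterior of a small model takes time $\exp(n^c)$ to cross it. This remains true with exact conditional posterior proposals and exact draws within each model. Such valleys also occur, for infinitely many sample sizes, under a topologically generic fixed data generating process.

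The source of the difficulty is the denominator of the mixing probabilities. A sum of $k$ well separated kernels has $k$ bumps. In a mixture of experts, one sum of kernels in the outcome can be divided by another in the covariate, so $O(k)$ experts can produce $k^2$ bumps on a product set. The prior charges for the experts, while the likelihood rewards the bumps. The posterior therefore detects product patterns that are too faint to be found one piece at a time, and detecting them is as hard as detecting a clique in a random graph.

The results are asymptotic and the exponents are small. They do not contradict the good performance reported by Norets (2021) on data that require few experts. They also do not preclude attaining minimax rates over Hölder classes in polynomial time.

Section 2 states the model and the computational assumption. Section 3 constructs the hard problems and describes their posteriors. Sections 4 and 5 treat general algorithms and RJMCMC, respectively. Proofs are collected in the appendix.

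## 2 Model Description

### 2.1 Likelihood and Prior

The data $Z^n=((x_i,y_i))_{i\le n}$ are i.i.d., with $x_i\in[0,1]^{d_x}$, $y_i\in\mathbb R$, and $d_x\ge1$ fixed. The model is

$$
f_\theta(y|x)=\frac{\sum_{j=1}^m G_j(x)\,\phi\big(y;(1,x')\beta_j,(h_y\nu_{yj})^{-1}\big)}{\sum_{j=1}^m G_j(x)},\qquad
G_j(x)=\alpha_j\exp\Big\{-\tfrac12\sum_{l=1}^{d_x}h_{xl}\nu_{xjl}(x_l-\mu_{jl})^2\Big\}. \tag{1}
$$

Here $\phi(\cdot;\mu,\sigma^2)$ is a normal density and $\theta$ collects all the parameters, including $m$. The functions $G_j$ are called gates, and the products $h_y\nu_{yj}$ and $h_{xl}\nu_{xjl}$ are called precisions.

The prior $\Pi$ is the one in Section 7.1 of Norets (2021). It has

$$\Pi(m)\propto\exp\{-\underline A\,m(\log m)^\tau\},\qquad \underline A>0,\ \tau\ge0 .$$

Given $m$, the following are independent. The vectors $\beta_j$ and $\mu_j$ have nondegenerate normal distributions. The variables $\nu_{yj}$, $\nu_{xjl}$, $h_y^{1/2}$ and $h_{xl}^{1/2}$ have gamma distributions. Each $\alpha_j$ is gamma with shape $\underline a/m$ and rate 1. The hyperparameters do not depend on $j$, $m$, $n$, or the data.

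### 2.2 Data Generating Processes and Algorithms

A data generating process $P$ consists of a covariate density $g$ and a conditional density $f$. Under $P$, estimation error is measured by

$$\rho^2(f_1,f_2)=\iint\big(\sqrt{f_1}-\sqrt{f_2}\big)^2g(x)\,dy\,dx .$$

A *baseline* is a process with a continuous positive $g$ and with $f$ of the form (1). Fix an integer $s\ge1$ and define

$$
\mathsf d(P,P')=\|\log g-\log g'\|_\infty+\|f-f'\|_{C^s}+\sup_x\int|f-f'|\,dy, \tag{2}
$$

where $\|\cdot\|_{C^s}$ is the largest supremum norm of the partial derivatives of order at most $s$.

Algorithms may be randomized, and they read the observations to polynomially many binary digits. An estimator of $f$ returns a nonnegative function that can be evaluated in polynomial time.

The computational assumption concerns a random hypergraph on $V$ vertices, for an integer $q\ge1$. Under the null hypothesis, each set of $q+1$ vertices is an edge independently with probability $1/2$. Under the alternative, a uniformly chosen set of vertices of a given size is then made into a clique.

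**Assumption PC($q+1$).** *If the clique size is at most $V^\kappa$ for some $\kappa<1/2$, then the sum of the two error probabilities of every polynomial time test has limit superior at least 1.*

PC(2) is the usual planted clique conjecture for graphs; see Jerrum (1992), Berthet & Rigollet (2013), and Brennan et al. (2018). It suffices for the main conclusion for every $d_x\ge1$. Its hypergraph version (Luo & Zhang (2020)) is used only to obtain larger gaps with several covariates.

## 3 Mixtures That Hide a Clique

Fix a baseline $P_0=(g_0,f_0)$ with $m_0$ experts, an integer $q\in\{1,\dots,d_x\}$, and a rational $\eta\in(0,1/12)$. The leading case is $d_x=q=m_0=1$. Put

$$
B=6s+q+5,\qquad N=\lfloor n^{1/B}\rfloor,\qquad k=\lfloor N^{1/(2+\eta)}\rfloor,\qquad m_*=10qm_0k,
$$

$$
L=\log n,\qquad \delta=\frac1{4NL},\qquad \varepsilon^2=\frac{k^{-\eta}N^{q+1}}{n},\qquad R=(kN^2)^{1/3}. \tag{3}
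$$

Then $k^2/N\to0$, $\varepsilon\le N^{-3s-2}$, and $R\asymp k^{(5+2\eta)/3}$. Throughout, $n$ is sufficiently large. The positive constants $c$ and $C$ may change from line to line and depend only on the fixed quantities.

### 3.1 Construction

Divide $[0,1]$ into $N$ equal intervals $I_v$ with midpoints $\xi_v$. Let $J_v=\{t:|t-\xi_v|\le1/(8N)\}$ and

$$\omega_v(t)=\cosh(Lu)\,e^{-u^2/2},\qquad u=(t-\xi_v)/\delta .$$

This function is a sum of two tall Gaussian kernels with a trough at $\xi_v$.

Let $T\subset\{1,\dots,N\}$ have at most $2k$ elements. Remove from $[0,1]$ the intervals $|t-\xi_v|<3/(8N)$, $v\in T$. Cut the remainder into at most $3k+1$ intervals $[t_1,t_2]$ of length at most $1/k$, and associate with each the Gaussian kernel

$$
\exp\Big\{L^2-\frac{12NL^2(t-t_1)(t-t_2)}{t_2-t_1+1/(4N)}\Big\}. \tag{4}
$$

Let $A_T$ be the sum of the kernels (4) and of the functions $\omega_v$, $v\in T$. It is a sum of at most $7k+1$ Gaussian kernels. It is very large except near the points $\xi_v$, $v\in T$, so its reciprocal has one bump at each of them.

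Call $S=S_0\times\dots\times S_q\subset\{1,\dots,N\}^{q+1}$ *admissible* if $k/2\le|S_l|\le2k$ for all $l$. For such $S$, define

$$
A(x)=\sum_{l=1}^qA_{S_l}(x_l),\qquad U(y)=\sum_{v\in S_0}e^{-(y-\xi_v)^2/(2\delta^2)},\qquad r_S(x,y)=\frac{\varepsilon\,U(y)}{A(x)f_0(y|x)} .
$$

Let $P_S$ have joint density $g_0f_0(1+r_S)/C_S$, where $C_S\ge1$ is the normalizing constant. With $\bar U=\int U$, its conditional density is

$$
f_S(y|x)=\frac{A(x)f_0(y|x)+\varepsilon U(y)}{A(x)+\varepsilon\bar U}. \tag{5}
$$

The family $\mathcal P_n$ consists of $P_0$ and all $P_S$ with admissible $S$.

For $v=(v_0,\dots,v_q)$, let $Q_v$ be the cell $\{y\in I_{v_0},\ x_l\in I_{v_l}\text{ for }l\le q\}$. Define on it the bump

$$
r_v(x,y)=\frac{\varepsilon\,e^{-(y-\xi_{v_0})^2/(2\delta^2)}}{f_0(y|x)\sum_{l=1}^q\omega_{v_l}(x_l)}\;1\{y\in I_{v_0},\ x_l\in J_{v_l}\text{ for }l\le q\}.
$$

The bumps $r_v$ do not depend on $S$.

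**Lemma 1.** *Uniformly over admissible $S$:*

*(i) $f_S$ has the form (1) with $m_*$ experts;*

*(ii) $0\le r_v\le C\varepsilon$, $\;0\le r_S\le C\varepsilon$, and $\;\sup\big|r_S-\sum_{v\in S}r_v\big|\le e^{-L^2/4}$;*

*(iii) $\mathsf d(P_S,P_0)\to0$.*

Appendix A.1 contains the proof. Thus $O(k)$ experts generate about $k^{q+1}$ bumps.

### 3.2 Behavior of the Posterior

**Theorem 1.** *The following limits hold in probability, uniformly over $P=(g,f)\in\mathcal P_n$.*

*(i) $\Pi\big(n\rho^2(f_\theta,f)\le k^{5/3+\eta}\,\big|\,Z^n\big)\to1$. The same holds conditionally on $m=m_*$.*

*(ii) Under $P_0$, $\Pi(m\le L^2|Z^n)\to1$. Under $P_S$, $\Pi(m>k/8|Z^n)\to1$.*

The proof is in Appendix A.2. Its main calculation is easy to describe for $q=1$, ignoring logarithms and $\eta$. The bumps raise the log likelihood by about $k^2$. Producing them takes $O(k)$ precisions of size $N^2$. If the common factors $h$ equal $H$, then the negative log prior is about $\sqrt H+kN^2/H$. The minimum over $H$ is of order $R\approx k^{5/3}$, which is smaller than the gain.

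Both factors of the precisions matter in this calculation. The cost would be about $kN^2$ with $h$ fixed and at least $N$ with $\nu$ fixed, and both exceed $k^2$. The shape $\underline a/m$ matters as well, since it makes the exponentially different heights of the kernels (4) affordable.

### 3.3 Previous Literature

Contraction rates for Bayesian mixtures of experts are obtained by Norets & Pati (2017) and Bariletto et al. (2026). The proof of Theorem 1(i) follows the standard approach of Wong & Shen (1995) and Ghosal et al. (2000).

Qin (2023) gives conditions for geometric ergodicity of RJMCMC on a given data set. Mou et al. (2019) prove polynomial mixing for a power posterior in a symmetric mixture of two normals. Tosh & Dasgupta (2014) exhibit slow mixing of a Gibbs sampler for normal mixtures, and Bandeira et al. (2023) find barriers for local samplers in certain high-dimensional nonlinear regressions.

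Hardness results that apply to all algorithms include Tosh & Dasgupta (2019), for posterior sampling on worst case data, and Bruna et al. (2021), for learning normal mixtures in growing dimension. I am not aware of an earlier result of this kind for mixtures of experts in fixed dimension with data drawn from the model. Without a covariate the situation is different. Univariate mixtures of $k$ normals can be estimated in polynomial time with squared total variation error $k/n$, up to logarithms (Chan et al. (2014)).

Reductions from planted clique to statistical problems were developed by Berthet & Rigollet (2013) and, for submatrix detection, by Ma & Wu (2015). The rejection step in Appendix A.3 is a version of a device in Ma & Wu (2015), Hajek et al. (2015), and Brennan et al. (2018). Barriers for Markov chains in planted problems go back to Jerrum (1992). Their control through the overlap of two independent signals is related to Bandeira et al. (2022). The contribution here is the embedding (5) of a planted problem in a low-dimensional mixture of experts, and the analysis of the resulting posterior.

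## 4 Limits for All Polynomial Time Algorithms

**Theorem 2.** *Suppose PC($q+1$) holds, $g_0$ is uniform, and $f_0$ has rational parameters. Then, for every polynomial time algorithm:*

*(i) If it returns an integer $\hat m$ with conditional law $\mathcal L(\hat m|Z^n)$, then*

$$\limsup_n\max_{P\in\mathcal P_n}E_P\big\|\mathcal L(\hat m|Z^n)-\Pi(m\in\cdot\,|Z^n)\big\|_{TV}\ge\tfrac12 .$$

*(ii) If it returns an estimator $\hat f$, then*

$$\limsup_n\max_{P=(g,f)\in\mathcal P_n}P\big(n\rho^2(\hat f,f)>k^{q+1-3\eta}\big)\ge\tfrac12 .$$

*(iii) If it returns a number $\hat z$, then*

$$\limsup_n\max_{P\in\mathcal P_n}P\Big(\Big|\hat z-\log\int\prod_if_\theta(y_i|x_i)\,d\Pi(\theta)\Big|>k\Big)\ge\tfrac12 .$$

Appendix A.3 proves the theorem by converting a hypergraph into a sample. Without a clique, the sample is nearly distributed according to $P_0$. With a clique, it is nearly distributed according to some $P_S$. The conversion does not use the location of the clique.

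The exponent $q+1-3\eta$ exceeds the exponent $5/3+\eta$ in Theorem 1(i). Thus part (ii) shows that the difficulty is not confined to exact simulation. Polynomial time variational, penalized likelihood, and kernel methods all fall short of the posterior by a power of $n$ on this family. Fixing the number of experts at $m_*$ does not help, since that posterior attains the same accuracy. With $q=d_x$, the lower bound is nearly $k^{d_x+1}/n$, although the true model has only $O(k)$ parameters.

## 5 Limits for Reversible Jump Algorithms

No computational assumption is used in this section. Let $K=\lfloor k^{\eta/(2q)}\rfloor$, which grows as a power of $n$. A *local sampler* is a Markov chain whose transitions preserve the posterior and change $m$ by at most $K$. The transitions may depend on the data and on the iteration. They need not be reversible or computable.

The algorithm of Norets (2021) is a local sampler, with either approximate or exact conditional posterior proposals. So are split and merge algorithms in the style of Richardson & Green (1997), and algorithms that redraw all the parameters exactly after each move between adjacent models.

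**Theorem 3.** *For every baseline $P_0$ there are admissible sets $S=S(n)$ such that, with $P_S$-probability tending to one,*

$$
\Pi(K<m\le2K|Z^n)\le e^{-\underline AK/3}\,\Pi(m=m_0|Z^n). \tag{6}
$$

*When (6) holds, every local sampler started from $\Pi(\cdot|m=m_0,Z^n)$ or from $\Pi(\cdot|m\le K,Z^n)$ keeps $m\le K$ for $e^{\underline AK/6}$ iterations, with probability at least $1-e^{-\underline AK/6}$.*

By Theorem 1(ii), the law of such a sampler stays at total variation distance $1-o(1)$ from the posterior throughout this period. The proof, in Appendix A.4, shows that mixtures with at most $2K$ experts are almost uncorrelated with a randomly placed pattern. Up to that size, additional experts do not gain enough likelihood to cover their prior cost.

The processes in Theorem 3 change with $n$. Because they can be placed near any baseline, there is also a result for fixed processes. Let $\mathcal X$ be the completion of the set of baselines under (2). Its elements are data generating processes with $s$ times continuously differentiable conditional densities.

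**Corollary 1.** *For every $P$ in a dense $G_\delta$ subset of $\mathcal X$, there is a subsequence of sample sizes along which the following holds with $P$-probability tending to one. Every local sampler started from $\Pi(\cdot|m\le K,Z^n)$ stays at total variation distance at least $1/2$ from the posterior for $e^{\underline AK/6}$ iterations.*

## 6 Conclusion

Normalized gates allow a mixture of experts to describe many features with few parameters. Under the prior of Norets (2021), the posterior exploits this ability well enough to detect planted cliques. A polynomial time simulator that is accurate on all smooth, correctly specified problems would therefore refute the planted clique conjecture. For samplers that move between nearby models, no choice of proposals gives a general polynomial convergence bound, regardless of the conjecture.

Under the conjecture, guarantees for a simulator must restrict either the data generating process or the prior. The present proofs do not cover the model with one common scale in Norets & Pati (2017), or hyperparameters chosen from the data.

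## A Appendix. Proofs and Auxiliary Results

Write $\ell(f)=\prod_if(y_i|x_i)/f_0(y_i|x_i)$ and $\ell_\theta=\ell(f_\theta)$. Let $\Theta(M)$ be the set of parameters with $m\le M$, all entries of $\mu$ and $\beta$ in $[-n,n]$, and the logarithms of all $\alpha$, $h$ and $\nu$ in $[-n^3,3L]$. Two parameters are *neighbors* if they have the same $m$ and each of these entries and logarithms differs by at most $n^{-14}$.

The event $\mathcal E=\{\sum_i(1+y_i^2)\le n^2\}$ has probability tending to one uniformly over $\mathcal P_n$, by Lemma 1(ii) and Markov's inequality. For $M\ge3$, the prior satisfies $\Pi(m>M)\le Ce^{-\underline AM}$. Lemmas 2–4 are stated and proved in Section A.5.

### A.1 Proof of Lemma 1

*Part (i).* Let $G^0_j$, $j\le m_0$, be the gates of $f_0$. Multiply the numerator and the denominator of (5) by $\sum_jG_j^0$. A product of Gaussian kernels is a Gaussian kernel, so the result has the form (1), with two types of components:

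- The gate is $G_j^0$ times one kernel of $A$, and the expert is the $j$th expert of $f_0$.
- The gate is $\sqrt{2\pi}\,\delta\varepsilon\,G_j^0$, and the expert is $N(\xi_v,\delta^2)$ with $v\in S_0$.

There are at most $m_0\{q(7k+1)+2k\}\le m_*$ components. Splitting one of them into identical copies makes the number exactly $m_*$.

*Part (ii).* We first show that

$$
\tfrac12\le\omega_v\le A_T\le\omega_v+e^{-L^2}\ \text{ on }J_v,\ v\in T;\qquad A_T\ge e^{L^2/3}\ \text{ elsewhere in }[0,1]. \tag{7}
$$

The function $\omega_v$ lies between $\frac12e^{L|u|-u^2/2}$ and $e^{L|u|-u^2/2}$. Hence it is at least $1/2$ on $J_v=\{|u|\le L/2\}$, and at least $\frac12e^{3L^2/8}$ for $L/2\le|u|\le3L/2$. On any other $J_{v'}$ we have $|u|\ge7L/2$, and there $\omega_v\le e^{-2L^2}$.

The kernel (4) is at least $e^{L^2}$ on $[t_1,t_2]$. It is at most $e^{-2L^2}$ at distance $1/(4N)$ or more from that interval, and therefore on every $J_v$, $v\in T$. Summing these bounds proves (7). In particular, $A\ge1/2$.

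Next, $f_0(y|x)\ge ce^{-Cy^2}$ gives

$$e^{-(y-\xi_v)^2/(2\delta^2)}/f_0(y|x)\le Ce^{-(y-\xi_v)^2/(4\delta^2)} .$$

The right side is at most $Ce^{-L^2}$ for $y\notin I_v$. Thus $U/f_0\le C$, and the bounds on $r_v$ and $r_S$ follow.

If some $x_l$, $l\le q$, is outside $\bigcup_{v\in S_l}J_v$, then $r_S\le Ce^{-L^2/3}$ and every $r_v$, $v\in S$, vanishes. Otherwise $x_l\in J_{v_l}$ with $v_l\in S_l$ for all $l\le q$, and (7) gives

$$\Big|\frac1{A(x)}-\frac1{\sum_l\omega_{v_l}(x_l)}\Big|\le4qe^{-L^2}.$$

Restricting each term of $U$ to its own interval changes $U/f_0$ by at most $Cke^{-L^2}$. These bounds prove the last claim of (ii).

*Part (iii).* The covariate density of $P_S$ is $g_0(1+\varepsilon\bar U/A)/C_S$, where $\bar U\le1$ and $1\le C_S\le1+C\varepsilon$. Also,

$$f_S-f_0=\varepsilon\,\frac{U-\bar Uf_0}{A+\varepsilon\bar U}.$$

The first and third terms of (2) are therefore $O(\varepsilon)$.

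Each kernel of $A$ has center in $[0,1]$ and precision at most $6\delta^{-2}\le N^3$. Thus the derivatives of $A$ of order $j\le s$ are bounded by $CN^{3j}A$, and those of $(A+\varepsilon\bar U)^{-1}$ by $CN^{3j}$. Those of $U-\bar Uf_0$ are bounded by $CN^{3j+1}$. The second term of (2) is at most $C\varepsilon N^{3s+1}\le C/N$. ∎

### A.2 Proof of Theorem 1

Let $P=(g,f)\in\mathcal P_n$. On $\mathcal E$, Lemmas 2 and 3 give

$$
\int_{m=m_*}\frac{\ell_\theta}{\ell(f)}\,d\Pi\ge e^{-CL^2R}. \tag{8}
$$

Put $M=\lceil L^3R\rceil$. The integral of $\ell_\theta/\ell(f)$ over the complement of $\Theta(M)$ has expectation at most $Ce^{-\underline AM}+e^{-n}$. By Markov's inequality, it is negligible relative to (8).

For any fixed conditional density $f'$, write $\rho=\rho(f',f)$. Markov's inequality for the square root of the likelihood ratio gives

$$
P\big(\ell(f')/\ell(f)>e^{-n\rho^2/2}\big)\le e^{n\rho^2/4}(1-\rho^2/2)^n\le e^{-n\rho^2/4}. \tag{9}
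$$

Apply (9) to those points of the net $\mathcal N(M)$ in Lemma 2 for which $n\rho^2\ge L^2M$. There are at most $e^{CLM}$ of them. By a union bound and Lemma 2(i), with probability tending to one,

$$\ell_\theta/\ell(f)\le2e^{-L^2M/2}\quad\text{for all }\theta\in\Theta(M)\text{ with }n\rho^2(f_\theta,f)>2L^2M .$$

This is also negligible relative to (8). Since $2L^2M\le k^{5/3+\eta}$, part (i) follows. The bound (8) involves only $m=m_*$, so the argument covers the conditional posterior too.

Under $P_S$, part (ii) follows from part (i) and Lemma 4, because $q+1-2\eta>5/3+\eta$. For $P_0$, Lemmas 2 and 3 give, on $\mathcal E$,

$$
\int_{m=m_0}\ell_\theta\,d\Pi\ge n^{-C}. \tag{10}
$$

Under $P_0$, the integral of $\ell_\theta$ over $\{m>L^2\}$ has expectation at most $Ce^{-\underline AL^2}$. Markov's inequality completes the proof. ∎

### A.3 Proof of Theorem 2

Given a hypergraph on $V$ vertices, put $N=\lfloor V/(q+1)\rfloor$ and $n=N^B$. Consider cliques of size $(q+1)k$, which is eventually below $V^\kappa$ for some $\kappa<1/2$.

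Choose $q+1$ disjoint blocks of $N$ vertices, numbered $0,\dots,q$. Let $b_v$ indicate the edge formed by vertex $v_l$ of block $l$, $l=0,\dots,q$. Under the null, the $b_v$ are independent fair bits. Under the alternative, let $S_l$ be the part of the clique in block $l$. By Chebyshev's inequality, $S$ is admissible with probability tending to one. Given the clique, $b_v=1$ for $v\in S$, and the other bits are independent and fair.

*Step 1: converting one bit.* Let $H_v^0$ and $H_v^1$ be the laws of Poisson processes on $Q_v$ with intensities $2nf_0$ and $2nf_0(1+r_v)$. Their likelihood ratio is

$$\Lambda_v=\exp\Big\{-2n\int f_0r_v\Big\}\prod_z\big(1+r_v(z)\big),$$

where the product runs over the points of the process. Take $p=L^2$. Since $pr_v\le1$, the exponential formula for Poisson processes and (3) give

$$
E_{H_v^0}\Lambda_v^p=\exp\Big\{2n\int f_0\big[(1+r_v)^p-1-pr_v\big]\Big\}\le\exp\{Cp^2n\varepsilon^2N^{-(q+1)}\}=\exp\{CL^4k^{-\eta}\}\le2 .
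$$

As $(\Lambda_v-2)_+\le2(\Lambda_v/2)^p$, the number $e_v=E_{H_v^0}(\Lambda_v-2)_+$ is at most $4\cdot2^{-L^2}$.

Let $H_v^-$ have density $(2-\Lambda_v)_+/(1+e_v)$ with respect to $H_v^0$. This is a probability density because $E_{H_v^0}\Lambda_v=1$, and

$$
\big\|\tfrac12H_v^1+\tfrac12H_v^--H_v^0\big\|_{TV}\le e_v . \tag{11}
$$

To simulate $H_v^-$, draw from $H_v^0$ and accept with probability $(1-\Lambda_v/2)_+$. Each attempt succeeds with probability at least $1/2$, so stopping after $n$ attempts causes an error of at most $2^{-n}$.

*Step 2: forming the sample.* Independently in every cell, draw from $H_v^1$ if $b_v=1$ and from $H_v^-$ if $b_v=0$. Outside the cells, draw a Poisson process with intensity $2nf_0$. Select $n$ of the resulting points at random, in random order.

There are at most $n$ cells. By (11), under the null the point process is within $o(1)$ in total variation of a Poisson process with intensity $2nf_0$. Given an admissible $S$, it is within $o(1)$ of one with intensity $2nf_0(1+\sum_{v\in S}r_v)$. By Lemma 1(ii), replacing this intensity by $2nf_0(1+r_S)$ adds an error of at most $2ne^{-L^2/4}$.

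These Poisson processes have at least $n$ points with probability tending to one. Given their number, the points are i.i.d. from the normalized intensity. Thus the sample is within $o(1)$ of $P_0^n$ under the null, and within $o(1)$ of $P_S^n$ given $S$, uniformly in admissible $S$.

The construction uses polynomially many draws and evaluations of elementary functions. Performing them with sufficiently many digits produces any polynomial number of digits of the sample in polynomial time, with an additional error of $o(1)$.

*Step 3: the tests.* Each part of the theorem yields a test whose two error probabilities sum to at most twice the displayed maximum plus $o(1)$. Assumption PC($q+1$) then gives the claim.

For (i), declare a clique if $\hat m>k/8$. The error bound follows from Theorem 1(ii).

For (ii), use the metric $\bar\rho$ of Lemma 4. Estimate $\bar\rho^2(\hat f,f_0)$ by averaging its bounded integrand over $n^3$ uniform points. The error is at most $1/n$ with probability tending to one. Declare a clique if $n$ times the estimate exceeds $k^{q+1-2\eta}$.

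Suppose that $n\rho^2(\hat f,f)\le k^{q+1-3\eta}$. Under $P_0$, this gives $n\bar\rho^2(\hat f,f_0)\le Ck^{q+1-3\eta}$. Under $P_S$, Lemma 4 applied to $f_0$ and the triangle inequality give $n\bar\rho^2(\hat f,f_0)/k^{q+1-2\eta}\to\infty$. The test is correct in both cases.

For (iii), declare a clique if $\hat z-\sum_i\log f_0(y_i|x_i)>2k$. Under $P_0$, Markov's inequality gives $\log\int\ell_\theta\,d\Pi\le L$ with probability tending to one. Under $P_S$, combine (8), (9) with $f'=f_0$, and Lemma 4. With probability tending to one,

$$\log\int\ell_\theta\,d\Pi\ge\tfrac12k^{q+1-2\eta}-CL^2R\ge4k .$$

An error of at most $k$ in $\hat z$ therefore leaves the decision correct. ∎

### A.4 Proof of Theorem 3 and Corollary 1

Let $\|\cdot\|$ be the norm of $L^2(g_0\,dx\,dy)$, and put

$$D_\theta=\sqrt{f_\theta}-\sqrt{f_0},\qquad \Gamma_\theta=\iint r_S\sqrt{f_0}\,D_\theta\,g_0 .$$

*Step 1: small mixtures are nearly uncorrelated with a random pattern.* Choose $S_0,\dots,S_q$ independently and uniformly among the subsets of size $k$. Let $S'$ be an independent copy of $S$, and let $W_l=|S_l\cap S'_l|$.

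The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding (1963), Theorem 4). Hence $Ee^{W_l}\le\exp(2k^2/N)\le2$, and $EW_l^p\le2p^p$ for every positive integer $p$.

Fix $\theta$. Let $F_v=\|D_\theta1_{Q_v}\|$ and $X=\sum_{v\in S}F_v$, and note that $\sum_vF_v^2\le\|D_\theta\|^2$. The Cauchy–Schwarz inequality gives

$$
\begin{aligned}
EX^p&=\sum_{v^1,\dots,v^p}F_{v^1}\cdots F_{v^p}\Pr(v^1,\dots,v^p\in S)\\
&\le\|D_\theta\|^p\Big(\sum_{v^1,\dots,v^p}\Pr(v^1,\dots,v^p\in S)^2\Big)^{1/2}\\
&=\|D_\theta\|^p\big(E|S\cap S'|^p\big)^{1/2}\le C\|D_\theta\|^p\,p^{p(q+1)/2},
\end{aligned}
$$

since $|S\cap S'|=\prod_lW_l$. Thus $X\le e\,p^{(q+1)/2}\|D_\theta\|$ except with probability $Ce^{-p}$.

Take $p=\lceil L^2K\rceil$. The net $\mathcal N(2K)$ has at most $e^{CLK}$ points, so there is a choice of $S$ for which the bound holds at all of them. Fix such an $S$. By Lemma 1(ii),

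$$|\Gamma_\theta|\le C\varepsilon N^{-(q+1)/2}X+2e^{-L^2/4}=C(k^{-\eta}/n)^{1/2}X+2e^{-L^2/4}.$$

The definition of $K$ gives $k^{-\eta}p^{q+1}\le CL^{2q+2}k^{-\eta/2}K=o(L^{-4}K)$. Therefore

$$
n|\Gamma_\theta|\le L^{-2}\sqrt{Kn}\,\|D_\theta\|+1\qquad\text{for all }\theta\in\mathcal N(2K). \tag{12}
$$

*Step 2: the valley.* Direct expansion yields

$$
E_{P_S}\ell_\theta^{1/2}=\Big(1+\frac{\Gamma_\theta-\|D_\theta\|^2/2}{C_S}\Big)^n,\qquad
E_{P_S}\ell_\theta=\Big(1+\frac{2\Gamma_\theta+\iint r_SD_\theta^2g_0}{C_S}\Big)^n. \tag{13}
$$

Assign to each $\theta\in\Theta(2K)$ a neighbor $\tilde\theta\in\mathcal N(2K)$. Split the integral of $\ell_\theta$ over $\{K<m\le2K\}$ into three parts.

First, consider $\theta\notin\Theta(2K)$. These parameters have prior probability at most $e^{-n}$, and $E_{P_S}\ell_\theta\le(1+C\varepsilon)^n$. Their expected contribution is at most $e^{-n/2}$.

Second, suppose $n\|D_{\tilde\theta}\|^2\ge L^2K$. Then (12) gives $|\Gamma_{\tilde\theta}|\le\|D_{\tilde\theta}\|^2/4$. By (13) and $C_S\le2$,

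$$P_S(\ell_{\tilde\theta}>1)\le e^{-L^2K/8}.$$

A union bound and Lemma 2(i) show that $\ell_\theta\le2$ for all such $\theta$, with probability tending to one. Their contribution is then at most $2\Pi(m>K)$.

Third, suppose $n\|D_{\tilde\theta}\|^2<L^2K$. Lemma 2(i) and (12) give $n\|D_\theta\|^2\le2L^2K$ and $n|\Gamma_\theta|\le K/L+2$. By (13),

$$E_{P_S}\ell_\theta\le\exp\{2K/L+4+C\varepsilon L^2K\}=e^{o(K)} .$$

The expected contribution is at most $e^{o(K)}\Pi(m>K)$.

By Markov's inequality, the whole integral is at most $e^{-\underline AK/2}$ with probability tending to one. Dividing by (10) proves (6).

*Step 3: the sampler.* Either initial distribution is bounded, as a measure, by $\Pi(\cdot|Z^n)/\Pi(m=m_0|Z^n)$. Transitions that preserve the posterior preserve this bound. By (6), at each iteration the probability that $K<m\le2K$ is at most $e^{-\underline AK/3}$. A local sampler must enter this set when it first leaves $\{m\le K\}$. A union bound over the iterations proves Theorem 3.

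*Step 4: the corollary.* Let $\mathcal V_n$ be the event that

$$\Pi(K<m\le2K|Z^n)\le e^{-\underline AK/3}\,\Pi(m\le K|Z^n)\quad\text{and}\quad\Pi(m\le K|Z^n)\le\tfrac14 .$$

This event does not depend on the baseline. On it, for large $n$, Step 3 applied with $\{m\le K\}$ in place of $\{m=m_0\}$ gives the conclusion of the corollary. Define

$$O_j=\{P\in\mathcal X:\ P^n(\mathcal V_n)>1-1/j\text{ for some }n\ge j\}.$$

This set is open, because convergence in (2) implies convergence in total variation. By Theorem 1(ii), Theorem 3 and Lemma 1(iii), its closure contains every baseline, so it is dense. Baire's theorem shows that $\bigcap_jO_j$ is a dense $G_\delta$ set. ∎

### A.5 Auxiliary Results

**Lemma 2.** *Let $M\le n$.*

*(i) If $\theta\in\Theta(M)$ and $\theta'$ is a neighbor, then $\rho(f_\theta,f_{\theta'})\le n^{-2}$ for every covariate distribution, and $1/2\le\ell_\theta/\ell_{\theta'}\le2$ on $\mathcal E$.*

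*(ii) There is a set $\mathcal N(M)\subset\Theta(M)$ of at most $e^{CLM}$ points that contains a neighbor of every $\theta\in\Theta(M)$.*

*(iii) $\Pi(m\le M,\ \theta\notin\Theta(M))\le e^{-n}$.*

*Proof.* Along the segment between two neighbors, all precisions are at most $Cn^6$. Differentiation shows that each log gate changes by at most $Cn^8n^{-14}$, and each log expert density by at most $Cn^8n^{-14}(1+y^2)$. Hence

$$|\log f_\theta-\log f_{\theta'}|\le Cn^{-6}(1+y^2),$$

which gives the likelihood bound.

The mixing probabilities change by factors $1+O(n^{-6})$. Each expert changes by at most $Cn^3n^{-14}$ in $L^1(dy)$. Since squared Hellinger distance is at most $L^1$ distance, $\rho^2\le Cn^{-6}$. This proves (i).

For (ii), use a grid with at most $2n^{17}$ values in each of at most $CM$ coordinates, for every $m\le M$.

For (iii), normal and gamma tails show that each coordinate is out of range with probability at most $Ce^{-cn^{3/2}}$. For the lower tail of the weights, use

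$$\Pi(\alpha_j<e^{-n^3}|m)\le e^{-\underline an^3/m}/\Gamma(1+\underline a/m).$$

A union bound finishes the proof. ∎

**Lemma 3.** *For every $(g,f)\in\mathcal P_n$ there is $\theta\in\Theta(m_*)$ with $m=m_*$ and $f_\theta=f$ whose neighbors have prior probability at least $e^{-CL^2R}$. The neighbors of a fixed parameter representing $f_0$ with $m_0$ experts have prior probability at least $n^{-C}$.*

*Proof.* The second claim holds because the prior density is positive and continuous at that parameter.

For the first, use the representation in Section A.1, or split one expert of $f_0$ into copies if $f=f_0$. All entries of $\mu$ and $\beta$ are bounded by $C$, and all precisions lie in $[c,C\delta^{-2}]$.

The log heights of the kernels of $A$ lie in $[0,L^2+3L^2N/k]$. Multiplication by a fixed gate $G_j^0$ changes a log height by $O(1)$. The factor $\sqrt{2\pi}\delta\varepsilon$ and the splitting change it by $O(L)$. Rescale all the weights so that the largest is 1. Then

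$$0\le\log(1/\alpha_j)\le CL^2N/k\le L^2R .$$

Set every common factor $h$ equal to $R^2$. Each $\nu$ is then at least $cR^{-2}$, and the sum of all the $\nu$'s is at most

$$Ck\delta^{-2}/R^2\le CL^2R .$$

In particular, $\theta\in\Theta(m_*)$.

The prior densities of $\log\nu$, $\log h$ and $\log\alpha_j$ on the set of neighbors are bounded below, respectively, by

$$n^{-C}e^{-C\nu},\qquad n^{-C}e^{-CR},\qquad c\,m_*^{-1}\alpha_j^{\underline a/m_*} .$$

There are $O(k)$ coordinates, each ranging over an interval of length $2n^{-14}$. The negative log probability is therefore at most

$$C\Big(kL^\tau+kL+R+\sum\nu+\max_j\log(1/\alpha_j)\Big)\le CL^2R .\qquad∎$$

**Lemma 4.** *Define*

$$\bar\rho^2(f_1,f_2)=\int_{[0,1]^{d_x+1}}\min\big\{1,(\sqrt{f_1}-\sqrt{f_2})^2\big\}\,dx\,dy,$$

*so that $\bar\rho^2\le C\rho^2$ under every member of $\mathcal P_n$. If $S$ is admissible and $\theta$ has $m\le k/8$, then*

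$$n\bar\rho^2(f_\theta,f_S)\ge c\,k^{q+1-\eta}L^{-2q-1}.$$

*Proof.* A nonzero linear combination of $j$ univariate normal densities with distinct variances has at most $2(j-1)$ zeros (Kalai et al. (2010)). Strict sign changes persist under small perturbations. Hence any linear combination of $j$ normal densities has at most $2(j-1)$ sign changes.

Consider $x$ such that, for each $l\le q$, $x_l$ is within $\delta/L$ of some $\xi_v$, $v\in S_l$. These points form a set of volume at least $(k\delta/L)^q$. By (7), $1/2\le A(x)\le2q$ on it. Let $C_0$ bound $f_0$ on the unit cube, and put

$$\psi_x(y)=\frac{\{1+\varepsilon/(8qC_0)\}f_0(y|x)}{1+\varepsilon\bar U/A(x)},
\qquad\text{so that}\qquad
f_S-\psi_x=\varepsilon\,\frac{U/A-f_0/(8qC_0)}{1+\varepsilon\bar U/A}.$$

Let $v\in S_0$. On $|y-\xi_v|\le\delta$ we have $U/A\ge e^{-1/2}/(2q)>1/(4q)$, so $f_S-\psi_x\ge c\varepsilon$. On $[\xi_v+L\delta,\ \xi_v+(L+2)\delta]$ we have $U\le Ne^{-L^2/2}$, so $f_S-\psi_x\le-c\varepsilon$. Both intervals lie in $I_v$ and have length $2\delta$.

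The function $f_\theta(\cdot|x)-\psi_x$ has at most $2(m+m_0)\le k/3$ sign changes. For at least $k/6$ indices $v\in S_0$, it is therefore either nonnegative throughout $I_v$ or nonpositive throughout $I_v$. For each such $v$, $|f_\theta-f_S|\ge c\varepsilon$ on one of the two intervals. Since $f_S$ is bounded, the integrand of $\bar\rho^2$ is at least $c\varepsilon^2$ there.

Integrating over $y$ and $x$ and using (3) gives

$$n\bar\rho^2(f_\theta,f_S)\ge c\,n\varepsilon^2\,k\delta\,(k\delta/L)^q\ge c\,k^{q+1-\eta}L^{-2q-1}.\qquad∎$$
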